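\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Test Functions for Kantorovich--Kernel Neural Operators:\\
Minimal Systems, Sharp Rates, and the Diffusion Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines how many test functions are needed to certify the Voronovskaya expansion of order $2q$ for Kantorovich--kernel neural operators on $\R^d$ with prescribed moments up to order $2q$. We prove that the least number of smooth test functions is $\min\{d+1,q+2\}$. We also find the best exponent $\gamma$ for which an error $\eps$ on $k$ test functions forces a remainder $O(\eps^\gamma)$. It equals $1/(2q+4)$ for $q+2\le k\le d$ and $1/2$ for $k\ge d+1$. In particular, two kernel moments do not determine the limit of deep compositions. The three additional tests $|x|^4,|x|^6,|x|^8$ determine it in every dimension, and for $d\ge2$ no two smooth tests do.
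\end{abstract}

\section{Introduction}

A basic principle of approximation by positive operators is that convergence can be checked on finitely many functions \cite{Korovkin,AC}. On a cube in $\R^d$, the $d+2$ functions $1,x_1,\dots,x_d,|x|^2$ suffice, and Shashkin \cite{Shashkin} showed by a topological argument that no smaller system does. Shisha and Mond \cite{SM} made the principle quantitative: an error $\eps$ on the test functions gives an error of order $\omega(f,\eps^{1/2})$ on a continuous function $f$.

Voronovskaya expansions can be tested in a similar way. Mamedov \cite{Mamedov} proved that the expansion of order $2q$ holds when the central moment of order $2q+2$ is negligible compared with that of order $2q$. Gonska \cite{Gonska} gave a quantitative form; see also \cite{Pop}, and \cite{CHH,ACLR} for several variables. A probabilistic counterpart is Weso\l owski's characterization of one-dimensional Brownian motion by polynomial martingales of degree at most four \cite{Wesolowski}. In $d$ variables, the higher-moment criterion can be checked on $d+1$ functions in addition to the polynomials of degree at most $2q$, and it again gives the exponent $1/2$. We know of no earlier system with fewer functions, and of no earlier multivariate lower bound.

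Recently, He \cite{He} introduced the Kantorovich--kernel neural operators (KKNO), which are positive integral operators specified by a drift moment and a diffusion moment. His Korovkin-type theorem uses the quadratic polynomials as tests. From the same two moments he also states a Voronovskaya formula and a diffusion limit for deep compositions \cite[Sections 5--7]{He}. The last two statements need a further hypothesis, even after their scaling is adjusted. This raises the question of how little must be added to the quadratic tests.

We answer this question for every dimension $d$ and every even order $2q$, and there are four conclusions. First, the $q+2$ radial functions $|x|^{2q+2},|x|^{2q+4},\dots,|x|^{4q+4}$ form a {\it dimension-free test system}, with exponent $1/(2q+4)$. Second, the {\it minimal number} of smooth test functions is $\min\{d+1,q+2\}$. Third, there is a {\it gap in the attainable rates}. No system of at most $d$ smooth functions has a better exponent than the radial system, while $d+1$ functions already attain the exponent $1/2$, which no finite system exceeds. Fourth, the count for $q=1$ also governs the {\it diffusion limit}. Thus, in the setting of \cite{He} with $d\ge3$, two additional functions are insufficient, three give the exponent $1/6$, and the exponent stays at $1/6$ until the number of functions reaches $d+1$.

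The two lower bounds are the main part of the work. The bound on the number of functions differentiates a family of Taylor conditions, as in the classical study of osculating spaces \cite{GH}, and then restricts to affine subspaces. The bound on the exponent combines a dimension argument in the spirit of \cite{Shashkin} with the Yomdin--Gromov parametrization lemma and Markov's inequality.

Section 2 defines test systems and constructs the kernels used in the counterexamples. Section 3 contains the upper bounds. The minimal number is found in Section 4 and the optimal exponents in Section 5. Section 6 treats deep compositions, and Section 7 compares the results with the classical criteria.

\section{Kantorovich--Kernel Neural Operators and Test Systems}

Throughout, $d,q\ge1$ are integers, $s=2q$, and $\Omega\subset\R^d$ is a compact set with nonempty interior. We fix a bounded continuous vector field $a$ and a bounded continuous field $b$ of uniformly positive definite symmetric matrices. Following \cite{He}, a KKNO is an operator
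\[
\cL_nf(x)=\int_{\R^d}f\Big(x-\frac un\Big)K_n(x,u)\,du
\]
whose measurable kernel $K_n\ge0$ satisfies
\begin{equation}\label{eq:K}
\int K_n(x,u)\,du=1,\qquad \int u\,K_n(x,u)\,du=\frac{a(x)}n,\qquad \int uu^\top K_n(x,u)\,du=b(x).
\end{equation}
The associated differential operator is $Af=-a\cdot\nabla f+\frac12\sum_{i,j}b_{ij}\partial_{ij}f$.

\begin{remark}
Condition (K3) of \cite{He} has $b(x)/n^2$ in place of $b(x)$. With that condition, Taylor's formula gives $\cL_nf-f=-n^{-2}a\cdot\nabla f+O(n^{-4})$ for $f\in C_b^2$, so no diffusion term appears at leading order. The normalization \eqref{eq:K} is the one satisfied by the Gaussian example of \cite{He}. It leads to the Voronovskaya factor $n^2$ and the depth $n^2t$.
\end{remark}

For expansions of higher order we prescribe all moments up to order $s$.

\begin{definition}
Fix continuous {\it reference kernels} $K_n^0\ge0$, $n\ge n_0$, satisfying \eqref{eq:K} and, for some $\kappa\in(0,1)$,
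\[
K_n^0(x,u)\ge\kappa\quad(|u|\le\kappa),\qquad K_n^0(x,u)=0\quad(|u|\ge1/\kappa).
\]
A sequence of measurable kernels $K_n\ge0$ is {\it admissible} if $K_n(x,\cdot)$ and $K_n^0(x,\cdot)$ have the same moments of all orders up to $s$, for every $x$ and $n$.
\end{definition}

For $q=1$, admissibility is exactly \eqref{eq:K}. In general it implies $\int|u|^sK_n(x,u)\,du\le M:=\kappa^{-s}$.

\begin{example}
Let $\xi$ be a random vector with identity covariance and a continuous, compactly supported radial density that is positive at $0$. For large $n$, the densities of $a(x)/n+(b(x)-a(x)a(x)^\top/n^2)^{1/2}\xi$ are reference kernels. Hence reference kernels exist for all $a$ and $b$.
\end{example}

Let $\Pi_s$ denote the polynomials of degree at most $s$, and let $T_xf\in\Pi_s$ be the Taylor polynomial of $f$ at $x$. Put $R_xf(h)=f(x+h)-T_xf(x+h)$. The normalized remainder of the Voronovskaya expansion is
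\[
\cE_nf(x)=n^s\big(\cL_nf(x)-\cL_n(T_xf)(x)\big)=\int R_xf(h)\,d\nu_{n,x}(h),
\]
where $\nu_{n,x}$ is the image of $n^sK_n(x,u)\,du$ under $h=-u/n$. The term $\cL_n(T_xf)(x)$ involves only the prescribed moments. For $q=1$,
\[
\cE_nf=n^2(\cL_nf-f)-Af .
\]

We write $|D^jf(x)|=\max_{|h|\le1}|D^jf(x)[h,\dots,h]|$, and $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$. The unit point mass at $h$ is denoted by $[h]$, and all measures are nonnegative. Let $X$ be the Banach space of functions $f\in C_b^s(\R^d)$ for which $D^sf$ is Lipschitz.

\begin{definition}
Let $g=(g_1,\dots,g_k)\in C^\infty(\R^d,\R^k)$. The {\it test error} of an admissible sequence is $\eps_n=\|\cE_ng\|_\Omega$, taken to be $\infty$ if one of the integrals does not converge absolutely. We call $g$ a {\it test system} if, for every admissible sequence with $\eps_n\to0$,
\[
\|\cE_nf\|_\Omega\to0\qquad\text{for all }f\in X .
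\]
It has {\it exponent} $\gamma>0$ if $\|\cE_nf\|_\Omega=O(\eps_n^\gamma)$ for every such sequence and every $f\in X$.
\end{definition}

The implied constant may depend on the sequence and on $f$. Our lower bounds hold for this weak notion, while our upper bounds are uniform. All the counterexamples come from placing a mass of order $n^{-s}$ at a fixed distance from $x$.

\begin{proposition}[Insertion of jumps]\label{prop:jump}
There is $c_0\in(0,1]$ with the following property. Let $\mu_x=\sum_ic_i(x)[h_i(x)]$ be a finite sum, where each $c_i\ge0$ is continuous with compact support and $h_i$ is continuous on that support. Suppose that $\int|h|^s\,d\mu_x\le c_0$ for all $x$. Then there is an admissible sequence of continuous kernels, each with bounded support in $u$, such that
\[
\cE_nf(x)\to\int R_xf\,d\mu_x
\]
locally uniformly for every $f\in C^s(\R^d)$. The convergence is uniform if $f$ has compact support.
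\end{proposition}

\begin{proof}
Let $\phi$ be a smooth probability density supported in $|u|\le\kappa$. The Gram matrix of the monomials in $L^2(\phi\,du)$ is invertible. Hence there are polynomial multiples $\phi_\alpha$ of $\phi$ with $\int u^\beta\phi_\alpha\,du=\delta_{\alpha\beta}$ for $|\alpha|,|\beta|\le s$. Choose $c_0$ so that $2c_0\sum_\alpha\|\phi_\alpha\|_\infty\le\kappa$, and put
\[
J_n(x,u)=n^{-s}\int\phi(u+nh)\,d\mu_x(h),\qquad
m_{n,\alpha}(x)=\int u^\alpha J_n(x,u)\,du .
\]
Since
\[
m_{n,\alpha}(x)=n^{|\alpha|-s}\iint(u/n-h)^\alpha\phi(u)\,du\,d\mu_x(h),
\]
we have $|m_{n,\alpha}|\le c_0+O(1/n)$ uniformly in $x$ for $|\alpha|\le s$. Therefore
\[
K_n(x,u)=K_n^0(x,u)+J_n(x,u)-\sum_{|\alpha|\le s}m_{n,\alpha}(x)\phi_\alpha(u)
\]
is nonnegative for large $n$, and it has the prescribed moments. For the finitely many other $n$ we use $K_n^0$.

The difference $K_n-J_n$ has bounded $L^1(du)$ norm and is supported in $|u|\le1/\kappa$. On this set $n^sR_xf(-u/n)\to0$, uniformly in $u$ and locally uniformly in $x$. The convergence is uniform in $x$ if $f$ has compact support. The term $J_n$ contributes $\iint R_xf(h-u/n)\phi(u)\,du\,d\mu_x(h)$ to $\cE_nf(x)$, and this tends uniformly to $\int R_xf\,d\mu_x$.
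\end{proof}

\begin{corollary}\label{cor:diag}
Fix $g$. For $j\ge1$, let $x_j\in\Omega$, $f_j\in X$ and $\tau_j>0$, and let $\mu_j$ be a finitely supported measure with $\int|h|^s\,d\mu_j\le c_0$. There are an admissible sequence and increasing indices $n_j\ge1/\tau_j$ such that
\[
\eps_{n_j}\le\Big|\int R_{x_j}g\,d\mu_j\Big|+\tau_j,\qquad
\cE_{n_j}f_j(x_j)\ge\int R_{x_j}f_j\,d\mu_j-\tau_j,
\]
and $\eps_n\to0$ along the remaining indices.
\end{corollary}

\begin{proof}
For each $j$, take a continuous function $\chi$ with $0\le\chi\le1=\chi(x_j)$, supported so close to $x_j$ that
\[
\chi(x)\Big|\int R_xg\,d\mu_j\Big|\le\Big|\int R_{x_j}g\,d\mu_j\Big|+\frac{\tau_j}2\qquad\text{for all }x.
\]
Apply Proposition \ref{prop:jump} to $\chi(x)\mu_j$, and keep one kernel with a sufficiently large index $n_j$. At the remaining indices use $K_n^0$, for which $\eps_n=O(1/n)$.
\end{proof}

\section{Korovkin-Type Theorem for Voronovskaya Expansions}

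The usual way to control $\cE_n$ is to find, in the span of $\Pi_s$ and the tests, a function that vanishes to order $s+2$ at $x$ and is positive elsewhere. Part (i) below is this classical argument, in the manner of \cite{Mamedov,SM,Gonska}. Part (ii) proceeds in two steps. One function confines the jumps to a neighborhood of a sphere through $x$, and a second function controls the jumps along that sphere.

\begin{theorem}[Quantitative test theorem]\label{thm:upper}
Consider either of the following choices:
\begin{enumerate}
\item[(i)] the $d+1$ functions $g=(x_1^{s+1},\dots,x_d^{s+1},\sum_ix_i^{s+2})$, with $\gamma=1/2$;
\item[(ii)] the $q+2$ functions $g=(|x|^{2q+2},|x|^{2q+4},\dots,|x|^{4q+4})$, with $\gamma=1/(2q+4)$.
\end{enumerate}
There is $C=C(d,q,\Omega,M)$ such that every admissible sequence satisfies
\[
\|\cE_nf\|_\Omega\le C\,\omega(D^sf,\delta),\qquad f\in C_b^s(\R^d),
\]
whenever $0<\delta\le1$ and $\eps_n^\gamma\le\delta$. Here $\omega$ is the modulus of continuity. In particular, $g$ is a test system with exponent $\gamma$.
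\end{theorem}

\begin{proof}
Fix $x\in\Omega$ and write $\nu=\nu_{n,x}$, so that $\int|h|^s\,d\nu\le M$. Taylor's formula gives
\[
|R_xf(h)|\le|h|^s\omega(D^sf,|h|)\le\big(|h|^s+\delta^{-2}|h|^{s+2}\big)\,\omega(D^sf,\delta).
\]
It is therefore enough to prove
\begin{equation}\label{eq:lyap}
\int|h|^{s+2}\,d\nu\le C\delta^2 .
\end{equation}
This integral is finite because the test functions are integrable.

(i) Modulo $\Pi_s$, the function $y\mapsto\sum_i(y_i-x_i)^{s+2}$ is a linear combination of the tests, with coefficients bounded on $\Omega$. Its Taylor polynomial at $x$ is zero. Hence $\int\sum_ih_i^{s+2}\,d\nu\le C\eps_n\le C\delta^2$.

(ii) Put $F_j(y)=(|y|^2-|x|^2)^j$ and $w=2x\cdot h+|h|^2$, so that $F_j(x+h)=w^j$. For $j\le2q+2$, the function $F_j$ is, modulo $\Pi_s$, a combination of the tests with bounded coefficients. Thus $|\int R_xF_j\,d\nu|\le C\eps_n$. Keeping the terms of degree greater than $s$ in $h$, we find
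\begin{align*}
R_xF_{s+2}(h)&=w^{s+2},\\
R_xF_{q+1}(h)&=(q+1)(2x\cdot h)|h|^s+|h|^{s+2}=(q+1)w|h|^s-q|h|^{s+2}.
\end{align*}
Consequently,
\begin{equation}\label{eq:two}
\int w^{s+2}\,d\nu\le C\eps_n,\qquad
q\int|h|^{s+2}\,d\nu\le C\eps_n+(q+1)\int|w||h|^s\,d\nu .
\end{equation}
We claim that
\begin{equation}\label{eq:young}
(q+1)|w||h|^s\le\tfrac12|h|^{s+2}+\tfrac12\delta^2|h|^s+C\delta^{-s-2}w^{s+2}.
\end{equation}
Let $t=\max\{|h|,\delta\}$. If $(q+1)|w|\le t^2/2$, the first two terms on the right suffice. Otherwise
\[
|w||h|^s\le C|w|\,t^s\,(|w|/t^2)^{s+1}=Ct^{-s-2}w^{s+2}\le C\delta^{-s-2}w^{s+2}.
\]
This proves \eqref{eq:young}. Inserting it in \eqref{eq:two} gives
\[
\big(q-\tfrac12\big)\int|h|^{s+2}\,d\nu\le C\eps_n+\tfrac12M\delta^2+C\delta^{-s-2}\eps_n .
\]
Since $\eps_n\le\delta^{s+4}$, we obtain \eqref{eq:lyap}.
\end{proof}

\begin{remark}
The proof uses only positivity and the bound $\int|h|^s\,d\nu\le M$. It applies equally to discrete operators and to degenerate diffusion matrices.
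\end{remark}

\section{Minimal Number of Test Functions}

We now show that the smaller of the two systems in Theorem \ref{thm:upper} has the least possible size. The competing functions need not be polynomials.

\begin{theorem}[Minimal test systems]\label{thm:number}
If $k\le\min\{d,q+1\}$, then no $g\in C^\infty(\R^d,\R^k)$ is a test system. Hence the least size of a test system is $\min\{d+1,q+2\}$.
\end{theorem}

The proof is an induction on $k$. Its main step produces an affine subspace on which the number of independent test functions drops by more than the dimension does.

\begin{lemma}\label{lem:flat}
Let $U\subset\R^d$ be nonempty and open, $1\le k\le\min\{d,q+1\}$, and $g\in C^\infty(U,\R^k)$. Suppose that the linear map $\lambda\mapsto\lambda\cdot D^{s+1}g(x)$ on $\R^k$ has a nonzero kernel for every $x\in U$. Then there are a point $x_0\in U$, a subspace $V\subset\R^d$ of some codimension $r$, and a subspace $W\subset\R^k$ with $\dim W\ge r+1$, with the following property. On a neighborhood of $x_0$ in $x_0+V$, every function $w\cdot g$ with $w\in W$ agrees with an element of $\Pi_s$.
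\end{lemma}

\begin{proof}
The rank of a continuous matrix function is constant on the open set where it is maximal. After shrinking $U$, the kernel therefore has a smooth section of unit length, whose differential has constant rank $r\le k-1$. If $r=0$, the section is a constant $\lambda$ on a ball, and we take $V=\R^d$ and $W=\R\lambda$.

Let $r\ge1$. By the constant rank theorem we may write the section as $\lambda(\theta(x))$. Here $\theta$ is a submersion with connected fibers from $U$ onto an open set $\Theta\subset\R^r$, and $\lambda:\Theta\to S^{k-1}$ is an immersion.

{\it Step 1: a family vanishing along the fibers.} Differentiating the Taylor polynomial with respect to its center gives
\[
\partial_{x_i}T_xg(y)=\frac1{s!}D^{s+1}g(x)[e_i,y-x,\dots,y-x].
\]
Hence
\begin{equation}\label{eq:center}
\lambda(\theta(x))\cdot\partial_{x_i}T_xg=0 .
\end{equation}
It follows that $\lambda(t)\cdot T_xg$ is the same polynomial for all $x\in\theta^{-1}(t)$. We can thus define a smooth function on $\Theta\times U$ by
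\begin{equation}\label{eq:psi}
\psi(t,y)=\lambda(t)\cdot\big(g(y)-T_xg(y)\big),\qquad x\in\theta^{-1}(t).
\end{equation}
On $\Sigma=\{(t,y):t=\theta(y)\}$ we have
\begin{equation}\label{eq:vanish}
\partial_t^\alpha\partial_y^\beta\psi=0\qquad(|\alpha|+|\beta|\le s+1).
\end{equation}
For $\alpha=0$, this follows from \eqref{eq:psi} and $\lambda(\theta(y))\cdot D^{s+1}g(y)=0$. For the induction on $|\alpha|$, take $|\alpha|+|\beta|\le s$, differentiate $(\partial_t^\alpha\partial_y^\beta\psi)(\theta(y),y)=0$ in $y$, and use the surjectivity of $D\theta$.

{\it Step 2: the space $W$.} Put $W_j(t)=\operatorname{span}\{\partial^\alpha\lambda(t):|\alpha|\le j\}$. Shrink $\Theta$ to a ball on which $W_0,\dots,W_{q+1}$ have constant dimensions, and shrink $U$ to its preimage. Since $\dim W_0=1$ and $k\le q+1$, we have $W_j=W_{j+1}$ for some $j\le q$. Derivatives of sections of $W_j$ are then sections of $W_j$, so $W_j(t)$ is a fixed space $W$. It contains $W_1(t)$, which has dimension $r+1$ because $\lambda$ is an immersion into the unit sphere.

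Given $w\in W$, write $w=\sum_{|\alpha|\le j}c_\alpha(t)\partial^\alpha\lambda(t)$ with smooth coefficients, for instance those of least Euclidean norm. By \eqref{eq:psi},
\[
\sum_{|\alpha|\le j}c_\alpha(t)\,\partial_t^\alpha\psi(t,y)=w\cdot g(y)-p_t(y),
\]
where $p_t\in\Pi_s$ depends smoothly on $t$. By \eqref{eq:vanish}, all derivatives of this function of order at most $s+1-q=q+1$ vanish on $\Sigma$. In particular,
\begin{equation}\label{eq:diag}
p_{\theta(y)}(y)=w\cdot g(y),
\end{equation}
and each polynomial $\partial_{t_i}p_t$ has a zero of multiplicity at least $q+1$ at every point of $\theta^{-1}(t)$.

On a line through two points of this fiber, $\partial_{t_i}p_t$ has at least $2q+2$ zeros and degree at most $2q$. It therefore vanishes on all secant lines of the fiber and, by continuity, on all tangent lines. In other words,
\begin{equation}\label{eq:tangent}
D\theta(z)(y-z)=0\quad\Longrightarrow\quad\nabla_tp_t(y)\big|_{t=\theta(z)}=0 .
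\end{equation}

{\it Step 3: the tangent space.} Choose $x_0\in U$, translate it to $0$, and put $V=\ker D\theta(0)$. Write $z=z'+z''$ with $z'\in V$ and $z''\in V^\perp$. At $(z,y)=(0,0)$, the derivative of $D\theta(z)(y-z)$ in $z''$ is the invertible map $-D\theta(0)|_{V^\perp}$. By the implicit function theorem, the solutions of $D\theta(z)(y-z)=0$ near $(0,0)$ form a smooth graph $z''=\zeta(z',y)$.

For small $y\in V$, both $z=0$ and $z=y$ are solutions. They are joined by the path of solutions $z(\tau)=\tau y+\zeta(\tau y,y)$, $0\le\tau\le1$. By \eqref{eq:tangent}, $p_{\theta(z(\tau))}(y)$ is constant in $\tau$. Together with \eqref{eq:diag}, this gives $w\cdot g(y)=p_{\theta(0)}(y)$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $U\subset\R^d$ be nonempty and open, $0\le k\le\min\{d,q+1\}$, and $g\in C^\infty(U,\R^k)$. There are $x\in U$ and a nonzero finitely supported measure $\mu_x$ on $\{h\ne0:x+h\in U\}$ such that
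\[
\int R_xg\,d\mu_x=0 .
\]
If $q=1$, such measures exist for all $x$ in some nonempty open set, with atoms and weights continuous in $x$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all dimensions at once. For $k=0$, take $\mu_x=[h]$ with a small fixed $h\ne0$.

Suppose first that $\lambda\mapsto\lambda\cdot D^{s+1}g(x_0)$ is injective at some $x_0$. Then there are $h_1,\dots,h_k$ for which the vectors $v_i=D^{s+1}g(x_0)[h_i,\dots,h_i]/(s+1)!$ form a basis of $\R^k$. Since $s+1$ is odd, the vectors $v_i^\pm(x)=\tau^{-s-1}R_xg(\pm\tau h_i)$ are close to $\pm v_i$ when $\tau>0$ is small and $x$ is near $x_0$. Fix such a $\tau$. The equation $\sum_ic_i(x)v_i^+(x)=-\sum_iv_i^-(x)$ has a continuous solution with all $c_i(x)$ close to $1$. Take
\[
\mu_x=\sum_{i=1}^k\big(c_i(x)[\tau h_i]+[-\tau h_i]\big).
\]

Otherwise Lemma \ref{lem:flat} applies. Restrict $g$ to the resulting neighborhood in $x_0+V$, whose dimension is $d-r\ge1$. Taylor remainders commute with this restriction, and those of $w\cdot g$ vanish for $w\in W$. The component of $g$ in $W^\perp$ consists of
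\[
k-\dim W\le k-r-1\le\min\{d-r,q+1\}
\]
functions. The induction hypothesis gives the required measure.

Now let $q=1$. The case $k=0$ and the injective case give continuous families on open sets, and a reduction with $r=0$ does not lower the dimension. The only other possibility is $r=1$, $k=2$ and $d\ge2$. Put $t=\theta(x)$ in \eqref{eq:psi} and differentiate in $x$. By \eqref{eq:center},
\[
\partial_t\psi(\theta(x),y)=\lambda'(\theta(x))\cdot\big(g(y)-T_xg(y)\big).
\]
Both $\psi$ and $\partial_t\psi$ vanish on $\Sigma$, and $\lambda,\lambda'$ span $\R^2$. Hence $R_xg(y-x)=0$ whenever $\theta(y)=\theta(x)$. The fibers have positive dimension, so locally there is a continuous $h(x)\ne0$ with $\theta(x+h(x))=\theta(x)$. Take $\mu_x=[h(x)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
Apply Lemma \ref{lem:hidden} in the interior of $\Omega$, and scale the measure $\mu=\mu_x$ so that $\int|h|^s\,d\mu\le c_0$. Choose $f\in C_c^\infty$ that vanishes near $x$ and is positive at $x+h$ for each atom $h$ of $\mu$. Then $\int R_xf\,d\mu>0$. Apply Corollary \ref{cor:diag} with $x_j=x$, $\mu_j=\mu$, $f_j=f$ and $\tau_j=1/j$. The resulting sequence has $\eps_n\to0$, but $\cE_nf(x)\not\to0$. The last assertion follows from Theorem \ref{thm:upper}.
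\end{proof}

\section{Optimal Exponents}

The radial system has a much smaller exponent than the classical one. One might expect a gradual improvement as further functions are added. The next theorem shows that the exponent does not improve until there are $d+1$ of them.

\begin{theorem}[Rate gap]\label{thm:rate}
Let $g\in C^\infty(\R^d,\R^k)$ be a test system with exponent $\gamma$. Then $\gamma\le1/2$. If $k\le d$, then
\[
\gamma\le\frac1{2q+4}.
\]
\end{theorem}

We first remove the kernels from the problem. For $h\ne0$, write $\widehat R_xg(h)=|h|^{-s}R_xg(h)$.

\begin{lemma}\label{lem:moment}
If $g$ has exponent $\gamma$, there is a constant $C$ such that
\begin{equation}\label{eq:moment}
\int|h|\,d\pi\le C\,\Big|\int\widehat R_xg\,d\pi\Big|^\gamma
\end{equation}
for all $x\in\Omega$ and all finitely supported probability measures $\pi$ on $\{0<|h|\le1\}$.
\end{lemma}

\begin{proof}
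Otherwise there are $x_j$ and $\pi_j$ with $t_j>j\,e_j^\gamma$, where $t_j=\int|h|\,d\pi_j\le1$ and $e_j=|\int\widehat R_{x_j}g\,d\pi_j|$. Choose $f_0\in X$ equal to $|y|^{s+1}$ on the unit ball, and put $f_j=f_0(\cdot-x_j)$ and $\mu_j=c_0|h|^{-s}\pi_j$. Then $\int R_{x_j}f_j\,d\mu_j=c_0t_j$. Take $\tau_j>0$ so small that $(e_j+\tau_j)^\gamma+\tau_j\le t_j/j$ and $\tau_j\le c_0t_j/2$. Corollary \ref{cor:diag} gives an admissible sequence with $\eps_n\to0$ and
\[
\eps_{n_j}^\gamma+\frac1{n_j}\le\frac{t_j}j,\qquad \cE_{n_j}f_j(x_j)\ge\frac{c_0t_j}2 .
\]
All the $f_j$ have the same norm in $X$. Thus the bounded operators $(\eps_n^\gamma+1/n)^{-1}\cE_n$, from $X$ to the bounded functions on $\Omega$, have unbounded norms. By the uniform boundedness principle, some $f\in X$ fails to satisfy $\|\cE_nf\|_\Omega=O(\eps_n^\gamma+1/n)$. This is a contradiction.
\end{proof}

Convex separation will turn \eqref{eq:moment} into a positivity property of a single linear combination of the tests. For $\delta,\eta>0$, call $x$ a {\it $(\delta,\eta)$-point} of a scalar function $G$ if
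\begin{equation}\label{eq:good}
\widehat R_xG(h)+\widehat R_xG(h')\ge2\eta\qquad\text{whenever }0<|h|\le|h'|=\delta .
\end{equation}
Such points can follow a segment closely only if $\eta$ is small.

\begin{lemma}\label{lem:tube}
For $N\ge s+2$ there are constants $L$ and $C$, depending only on $d,s,N$, with the following property. Let $G$ be a polynomial of degree at most $N$, and let $0<\sigma\le\delta\le1$. Let $S$ be a segment of length $L\delta$, every point of which is within distance $\sigma$ of a $(\delta,\eta)$-point of $G$. If $|D^jG|\le B$ on $S$ for $s+2\le j\le N$, then
\[
\eta\,\delta^s\le CB\sigma^{s+2}.
\]
\end{lemma}

\begin{proof}
We choose $L$ at the end; the constants $C_i$ below do not depend on it. After a rigid motion, $S=[0,L\delta]e_1$. Put
\[
\Lambda=\operatorname{diag}(\delta,\sigma,\dots,\sigma),\qquad H(z)=G(\Lambda z),\qquad J=[0,L]e_1,
\]
and let $M_j=\max_J|D^jH|$ and $E=\sum_{j=s+2}^NM_j$.

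Fix $z\in J$. Since $\|\Lambda^{-1}\|\le1/\sigma$, there is $y$ with $|y-z|\le1$ such that $x=\Lambda y$ is a $(\delta,\eta)$-point. Expanding the derivatives of $H$ about $z$, we see that $D^{s+1}H(y)-D^{s+1}H(z)$ and all $D^jH(y)$ with $j\ge s+2$ are bounded by a constant times $E$. Hence
\begin{equation}\label{eq:odd}
|R_xG(\Lambda\zeta)-Q(\zeta)|\le C_1E\quad(|\zeta|\le1),\qquad Q(\zeta)=\frac{D^{s+1}H(z)[\zeta,\dots,\zeta]}{(s+1)!}.
\end{equation}
The form $Q$ is odd. Taking $h=-h'=\delta e_1$ in \eqref{eq:good}, we get
\begin{equation}\label{eq:eta}
2\eta\delta^s\le R_xG(\delta e_1)+R_xG(-\delta e_1)\le2C_1E .
\end{equation}
One of the two vectors $h'=\pm\delta e_1$ therefore has $R_xG(h')\le C_1E$. With this $h'$, condition \eqref{eq:good} gives $R_xG(h)\ge-C_1E$ for all $|h|\le\delta$. By \eqref{eq:odd}, $Q\ge-2C_1E$ on the unit ball. Since $Q$ is odd, $|Q|\le2C_1E$ there. As $z\in J$ was arbitrary,
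\begin{equation}\label{eq:low}
M_{s+1}\le C_2E .
\end{equation}

Now consider a partial derivative of $H$ of order $j$, where $s+2\le j\le N$. If it contains no differentiation in $z_1$, it is bounded on $J$ by $C_3B\sigma^j\le C_3B\sigma^{s+2}$. Otherwise it is the derivative along $J$ of a partial derivative of order $j-1$. Markov's inequality, $\|p'\|_J\le(2N^2/L)\|p\|_J$ for polynomials $p$ of degree at most $N$, then bounds it by $C_3M_{j-1}/L$. Summing over $j$ and using \eqref{eq:low}, we obtain
\[
E\le C_4B\sigma^{s+2}+\frac{C_4}LE .
\]
With $L=2C_4$ this gives $E\le2C_4B\sigma^{s+2}$, and \eqref{eq:eta} completes the proof.
\end{proof}

Two known facts will provide the segment. The first is the only place where we use $k\le d$.

\medskip
\noindent{\bf (T)} {\it If $k\le d$, every continuous map $[0,1]^d\to S^{k-1}$ is constant on some connected set that meets two opposite faces of the cube.}
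\medskip

This is a standard consequence of Lebesgue's covering theorem \cite[Chapter IV]{HW}: if no member of a finite open cover of the cube meets two opposite faces, then some point lies in $d+1$ members. We recall the deduction. Suppose that all components of all fibers have diameter less than $1$ in the maximum norm. By compactness, each fiber splits into finitely many disjoint compact sets of diameter less than $1$. Each point of the sphere then has a neighborhood whose preimage is a finite disjoint union of open sets of diameter less than $1$. Refine these neighborhoods to a finite open cover of $S^{k-1}$ of multiplicity at most $k$. The pieces of the preimages cover the cube with multiplicity at most $d$, a contradiction.

The second fact is the Yomdin--Gromov lemma \cite{Yomdin,Gromov}; complete proofs are in \cite{PW,Burguet}.

\medskip
\noindent{\bf (YG)} {\it For every semialgebraic family of sets $Z_p\subset[0,1]^d$ there is an integer $I$, independent of the parameter $p$, with the following property. Each $Z_p$ is the union of the images of at most $I$ maps $(0,1)^j\to\R^d$, $0\le j\le d$, of class $C^2$, whose first and second partial derivatives are bounded by $1$.}

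\begin{proof}[Proof of Theorem \ref{thm:rate}]
For $\pi=\frac12([\delta e_1]+[-\delta e_1])$, the terms of degree $s+1$ cancel, and \eqref{eq:moment} gives $\delta\le C\delta^{2\gamma}$. Letting $\delta\to0$, we get $\gamma\le1/2$.

Now let $k\le d$, and suppose that $p=1/\gamma<s+4$. Fix $\vartheta\in(0,1)$ and an integer $N$ such that
\[
(s+2)\vartheta<s+4-p,\qquad \vartheta(N-s)\ge s+4 .
\]
Let $x_0$ be an interior point of $\Omega$, and let $\tilde g$ be the Taylor polynomial of $g$ of degree $N$ at $x_0$. For small $\delta>0$, put $\ell=\delta^\vartheta$ and $\Omega_\delta=x_0+\ell[0,1]^d\subset\Omega$. The constants below are independent of $\delta$.

{\it Step 1: separation.} For $x\in\Omega_\delta$ and $0<|h|\le\delta$, Taylor's formula gives
\begin{equation}\label{eq:poly}
|\widehat R_x(g-\tilde g)(h)|\le C\delta\,\ell^{N-s}\le C\delta^{s+5}.
\end{equation}
Let $\mathcal S_x\subset\R^k$ be the closure of the set of vectors $\int\widehat R_x\tilde g\,d\pi$, where $\pi$ runs over the finitely supported probability measures on $\{0<|h|\le\delta\}$ with $\int|h|\,d\pi\ge\delta/2$. This set is compact and convex. By \eqref{eq:moment} and \eqref{eq:poly}, there is $c>0$ such that, for small $\delta$,
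\[
\operatorname{dist}(0,\mathcal S_x)\ge\eta:=c\,\delta^p\qquad(x\in\Omega_\delta).
\]
The function $\widehat R_x\tilde g(h)$ is continuous in $x$, uniformly in $h$. Hence $\mathcal S_x$ is continuous in the Hausdorff metric, and its unique point $\xi(x)$ nearest to $0$ is continuous in $x$. Put $\lambda(x)=\xi(x)/|\xi(x)|$. By convexity, $\lambda(x)\cdot\xi\ge\eta$ for all $\xi\in\mathcal S_x$. Taking $\pi=\frac12([h]+[h'])$ with $0<|h|\le|h'|=\delta$, we see that $x$ is a $(\delta,\eta)$-point of the polynomial $y\mapsto\lambda(x)\cdot\tilde g(y)$.

{\it Step 2: a curve of $(\delta,\eta)$-points.} By (T), the map $\lambda$ has a constant value $\lambda_0$ on a connected set joining two opposite faces of $\Omega_\delta$. Put $G=\lambda_0\cdot\tilde g$ and
\[
Z=\{z\in[0,1]^d:\ x_0+\ell z\text{ is a $(\delta,\eta)$-point of }G\}.
\]
The projection of $Z$ on one of the coordinate axes is all of $[0,1]$. The polynomial map $\tilde g$ is fixed, so by the Tarski--Seidenberg theorem the sets $Z$ belong to a single semialgebraic family with parameters $(\lambda_0,\delta,\eta,\ell)$. Thus (YG) applies with $I$ independent of $\delta$.

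The image of one of the maps in (YG) contains two points at distance at least $1/(2I)$. Restrict this map to the segment joining their preimages. We obtain a $C^2$ curve $\Gamma:[0,1]\to Z$ and a point $t_0$ with
\[
|\Gamma''|\le C,\qquad |\Gamma'(t_0)|\ge\frac1{2I}.
\]
Reversing the curve if necessary, we may assume $t_0\le1/2$.

{\it Step 3: a tangent segment.} Let $L$ be the constant of Lemma \ref{lem:tube}, and put
\[
\tau_0=\frac{L\delta}{\ell\,|\Gamma'(t_0)|}\le2IL\delta^{1-\vartheta}.
\]
For small $\delta$ we have $\tau_0\le1/2$. The segment
\[
S=\{x_0+\ell\,(\Gamma(t_0)+\tau\Gamma'(t_0)):0\le\tau\le\tau_0\}
\]
has length $L\delta$. Its point with parameter $\tau$ is within distance $C\ell\tau_0^2\le C'\delta^{2-\vartheta}=:\sigma$ of the $(\delta,\eta)$-point $x_0+\ell\,\Gamma(t_0+\tau)$. For small $\delta$, we have $\sigma\le\delta$ and $S$ lies in the unit ball about $x_0$. On that ball, the derivatives of $G$ are bounded independently of $\delta$, because $|\lambda_0|=1$. Lemma \ref{lem:tube} now gives
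\[
c\,\delta^{p+s}\le C\delta^{(2-\vartheta)(s+2)}.
\]
Letting $\delta\to0$, we get $p\ge s+4-(s+2)\vartheta$. This contradicts the choice of $\vartheta$.
\end{proof}

For the radial system, the obstruction can be written down explicitly.

\begin{example}
Let $q=1$, $d\ge2$, $g=(|x|^4,|x|^6,|x|^8)$ and $0\ne x\in\Omega$. We use $F_j$ and $w$ from the proof of Theorem \ref{thm:upper}. On the sphere $|h|=\delta$, the remainders of $F_2,F_3,F_4$ are $2w\delta^2-\delta^4$, $w^3$ and $w^4$. For small $\delta$, this sphere contains points $h_1$ and $h_2$ with $w=\frac34\delta^2$ and $w=-\frac32\delta^2$. For $\pi=\frac89[h_1]+\frac19[h_2]$, the three remainders have integrals $0$, $0$ and $\frac{27}{32}\delta^8$. Since $F_2,F_3,F_4$ span the tests modulo $\Pi_2$,
\[
\int|h|\,d\pi=\delta,\qquad\int\widehat R_xg\,d\pi=O(\delta^6).
\]
These jumps have length $\delta$ and end within $O(\delta^2)$ of the sphere $|y|=|x|$. The same two scales occur in Step 3 above.
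\end{example}

\section{Diffusion Limit of Deep Compositions}

Failure of a Voronovskaya formula at one point need not affect the limit of the iterates. We now show that, for $q=1$, the limit of deep compositions nevertheless requires the same number of tests.

Under our assumptions on $a$ and $b$, the martingale problem for $A$ is well posed \cite[Theorem 7.2.1]{SV}. Let $P_t$ be the transition semigroup of the resulting diffusion, so that $P_tf$ is the probabilistic solution of $\partial_tF=AF$, $F(\cdot,0)=f$. Write $\cL_n^m$ for the composition of $m$ layers.

\begin{theorem}[Tests for the diffusion limit]\label{thm:deep}
Let $q=1$.
\begin{enumerate}
\item[(i)] Suppose that the kernels satisfy \eqref{eq:K} and that $n^2(\cL_ng-g)\to Ag$ locally uniformly for $g=|x|^4,|x|^6,|x|^8$. Then
\[
\cL_n^{\lfloor n^2t\rfloor}f(x)\to P_tf(x)\qquad(f\in C_b(\R^d),\ x\in\R^d,\ t\ge0).
\]
\item[(ii)] Let $k\le\min\{d,2\}$ and $g\in C^\infty(\R^d,\R^k)$. There are continuous kernels satisfying \eqref{eq:K}, a function $f\in C_c^\infty$ and a point $x_0$ such that $n^2(\cL_ng-g)\to Ag$ locally uniformly, but
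\[
\liminf_{n\to\infty}\cL_n^{\lfloor n^2t\rfloor}f(x_0)>P_tf(x_0)\qquad\text{for all sufficiently small }t>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Applying \eqref{eq:lyap} on arbitrary balls, we find that $\int|h|^4\,d\nu_{n,x}\to0$ locally uniformly. With \eqref{eq:K}, this gives
\[
\int_{|h|\le1}h\,d\nu_{n,x}\to-a(x),\qquad\int_{|h|\le1}hh^\top d\nu_{n,x}\to b(x),\qquad\nu_{n,x}(|h|>c)\to0
\]
locally uniformly, for each $c>0$. By \cite[Theorem 11.2.3]{SV}, these three conditions and well-posedness imply that the Markov chain with transition operator $\cL_n$ and time step $n^{-2}$ converges in law to the diffusion. This proves (i).

(ii) Take the continuous family $\mu_x$ of Lemma \ref{lem:hidden}. Multiply it by a small cutoff function, so that Proposition \ref{prop:jump} applies and $\mu_{x_0}\ne0$ at some point $x_0$. The resulting kernels satisfy $\cE_ng\to0$ locally uniformly.

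Choose $f\in C_c^\infty$ that vanishes near $x_0$ and is positive at $x_0+h$ for every atom $h$ of $\mu_{x_0}$. Then
\[
n^2(\cL_nf-f)\to F\quad\text{uniformly},\qquad F(x)=Af(x)+\int R_xf\,d\mu_x .
\]
The function $F$ is bounded and continuous, and $F(x_0)>0$.

Let $(Y_j)$ be the chain started at $x_0$. Splitting it into its drift and martingale parts and using \eqref{eq:K}, we get $\mathbb E|Y_j-x_0|^2\le Ct$ for $j\le n^2t$ and $t\le1$. Hence there is $t_0>0$, independent of $n$, such that $\cL_n^jF(x_0)\ge F(x_0)/2$ for $j\le n^2t_0$. The identity $\cL_n^mf-f=\sum_{j<m}\cL_n^j(\cL_nf-f)$ now gives
\[
\liminf_{n\to\infty}\cL_n^{\lfloor n^2t\rfloor}f(x_0)\ge\frac t2F(x_0)\qquad(0<t\le t_0).
\]
On the other hand, $f(x_0)=Af(x_0)=0$, so $P_tf(x_0)=\int_0^tP_\tau Af(x_0)\,d\tau=o(t)$.
\end{proof}

\begin{remark}
The case $k=0$ shows that the two moments alone do not imply the diffusion limit, for any $a$ and $b$ considered here. For $d=1$, the proof of (i) also works with the classical pair $x^3,x^4$, by Theorem \ref{thm:upper}(i). Thus the least number of additional smooth tests for the diffusion limit is $\min\{d+1,3\}$.
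\end{remark}

\section{Neural Network Interpretation and Comparisons}

\subsection{Test Functions as Probes of a Layer}

The design procedure of \cite[Section 9]{He} prescribes the drift and diffusion of a layer and then stacks copies of it. By Proposition \ref{prop:jump}, such a layer may still contain long-range connections of total weight about $n^{-2}$. They leave both moments unchanged, but they alter the output at depth $n^2t$. A test function is an input feature map used to detect these connections. Theorem \ref{thm:deep} shows that three radial inputs are enough in any dimension, and that for $d\ge2$ any two smooth inputs can miss them.

\subsection{Comparison with Classical Criteria}

Adding functions to a test system cannot lower its exponent. Theorems \ref{thm:upper}, \ref{thm:number} and \ref{thm:rate} therefore settle every triple $(d,q,k)$.

\begin{center}
\begin{tabular}{l|c|l}
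Number $k$ of tests beyond $\Pi_{2q}$ & Best exponent & Attained by\\
\hline
$k\le\min\{d,q+1\}$ & no test system & ---\\
$q+2\le k\le d$ & $1/(2q+4)$ & radial powers\\
$k\ge d+1$ & $1/2$ & classical higher-moment criterion
\end{tabular}
\end{center}

For plain convergence, Shashkin's theorem requires $d+1$ functions in addition to the constants. Once the moments up to an even order $2q\ge2$ are prescribed, the number of additional functions needed for the expansion is bounded independently of $d$. The number $d+1$ reappears as the exact threshold for any exponent above $1/(2q+4)$.

Our lower bounds assume that the test functions are infinitely differentiable. We do not know whether tests that are only of class $C^{2q}$ can do better.

\end{document}
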